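# The Price of Convexity in Load-Balancing Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A square with uniform demand is to be divided into $m=l^2$ regions of equal area, one for each of $m$ given facilities. The cost of a facility is its average distance to its region. We ask how much is lost, in the worst case, by requiring the regions to be convex, and we determine this factor up to absolute constants for every symmetric norm of the cost vector. For the $\ell_p$ norm, with $p$ fixed, it is $\Theta(1)$ if $p<2$, $\Theta(\log m)$ if $p=2$, and $\Theta(m^{1/4-1/(2p)})$ if $2<p\le\infty$. If every facility must be compared with its own former cost, the factor is $\Theta(m^{1/3})$. All upper bounds are attained by matching the facilities to grid squares. The results extend to a cube in any fixed dimension $d\ge2$, with $m=l^d$, where the threshold is $p=d/(d-1)$.

## 1 Introduction

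Suppose that $m$ facilities share a demand region $R$, and that each must serve the same area. Convex service regions are easy to draw and to administer. We would like to know what the facilities pay for them.

For example, let the facilities be ambulance stations in a square of area $m$, and suppose that a square neighborhood of area about $\sqrt m$ has no station. The stations can share this neighborhood, each traveling a distance of about $\sqrt m$ on about a $1/\sqrt m$ fraction of its calls. If they are otherwise evenly spread, all average distances are $O(1)$. In a convex division, the station that serves the middle of the neighborhood has average distance $\Omega(m^{1/4})$.

Carmi and Katz [6] showed that matching the facilities to the squares of a grid approximates the sum of the costs within a constant factor. The constant was reduced in [2], and then to about $9.03$ by Dumitrescu, Jiang and Tóth [7]. These analyses compare the grid with the best *convex* division. The proof in [6] does so one facility at a time, so it applies to any norm of the costs. For the sum, it is easy to allow nonconvex competitors as well, by rounding a fractional matching. The example shows that this fails for the maximum.

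We therefore study the *price of convexity* of a norm. This is the largest ratio, over all placements of the facilities, between the optimum over convex divisions and the optimum over all divisions. To our knowledge it has not been studied for any norm other than the sum.

In this paper $R$ is a cube in a fixed dimension $d\ge2$, the demand is uniform, and $m=l^d$. We describe an algorithm that turns any division into a grid division. We bound the sum of its $k$ largest costs for all $k$ at once (Theorem 1), and show that for every prescribed list of original costs this bound is the best possible for convex divisions (Theorem 2). This gives the price of convexity of every symmetric norm, up to constants depending only on $d$ (Theorem 3). For the $\ell_p$ norm the price is
$$\Theta\Big(\sum_{r=1}^{l} r^{-1/d-1/p}\Big),$$
uniformly in $1\le p\le\infty$ (Theorem 4). Finally, we show that the best guarantee that can be given to each facility separately is $\Theta(m^{1/(d+1)})$ (Theorem 5).

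## 2 The Algorithm

We begin with the precise setting. Let $d,l\ge2$, $m=l^d$ and $R=[0,l]^d$. The facilities $f_1,\dots,f_m$ are arbitrary points of $\mathbb R^d$. A *division* consists of measurable sets $R_1,\dots,R_m$ of volume 1 whose union is $R$. The *cost* of $f_i$ is $\int_{R_i}|q-f_i|\,dq$. The division is *convex* if all the $R_i$ are convex.

We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for a constant $C$ depending only on $d$, and $a\asymp b$ if also $b\lesssim a$. Every cost is $\gtrsim1$, since half of $R_i$ lies outside the ball of volume $1/2$ around $f_i$.

For a nonnegative vector $a$, let $\mathrm{top}_k(a)$ be the sum of its $k$ largest entries. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. By Ky Fan's dominance theorem [3], if $a,b\ge0$ and $\mathrm{top}_k(a)\le\mathrm{top}_k(b)$ for all $k$, then $\|a\|\le\|b\|$ for every symmetric norm.

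A *profile* is a vector $\mu$ with $\mu_1\ge\dots\ge\mu_m\ge1$. For $1\le k\le m$ put
$$S_k=\sum_{j=k}^m\frac{\mu_j}{j^{1/d}},\qquad H_k=\min\Big\{S_k^{1/d},\ \frac{S_k}{k^{1-1/d}}\Big\}.$$
The vector $H(\mu)=(H_1,\dots,H_m)$ is nonincreasing. It will turn out to be the extra cost of convexity.

Let $V$ be the set of the $m$ closed unit cubes of the grid, which we call *cells*. A *grid division* gives one cell to each facility. Let $\delta(x,y)$ be the $\ell_\infty$ distance between the centers of cells $x$ and $y$. It is also their distance in the graph that joins touching cells. The ball $B(x,r)=\{z\in V:\delta(x,z)\le r\}$ has $\asymp\min\{1+r,l\}^d$ cells, and $O((1+r)^{d-1})$ cells are at distance exactly $r$ from $x$.

We use the usual *greedy selection*: every finite family of balls has a disjoint subfamily such that each ball of the family meets a selected ball of at least the same radius.

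The input of the algorithm is a profile $\mu$ and a division in which $f_i$ has cost at most $\mu_i$, for each $i$. Put $\alpha_{ix}=\mathrm{vol}(R_i\cap x)$. The matrix $(\alpha_{ix})$ is doubly stochastic. There are three steps.

**Step 1: homes.** Call a cell *near* $f_i$ if it has a point within distance $2\mu_i$ of $f_i$. By Markov's inequality, the cells near $f_i$ cover at least half of $R_i$. Hence any $n$ facilities have at least $n/2$ near cells. By Hall's theorem we can give each $f_i$ a near cell $y_i$, using each cell at most twice. For $q\in x$ we have $\delta(y_i,x)\le|q-f_i|+2\mu_i+1$, and therefore
$$\sum_x\alpha_{ix}\,\delta(y_i,x)\le4\mu_i. \tag{1}$$

**Step 2: traffic.** Consider a pair $(i,x)$ with $s=\delta(y_i,x)\ge1$. Fix a cube $Q_{ix}\subseteq R$ that consists of $(s+1)^d$ cells and contains $y_i$ and $x$. The *route* of the pair runs straight from the center of $y_i$ to a uniformly random point of $Q_{ix}$, and from there straight to the center of $x$. The *traffic* in a cell $z$ is
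$$\gamma(z)=\sum_{(i,x)}\alpha_{ix}\Pr[\text{the route of }(i,x)\text{ meets }z].$$
We write $\gamma(B)$ for the total traffic in a set $B$ of cells.

**Step 3: matching.** Let $\beta>0$ be a small constant, fixed in Section 2.2. For an integer $r\ge1$, call $(z,r)$ *heavy* if $\gamma(B(z,r))>\beta r|B(z,r)|$. There are finitely many heavy pairs. Put
$$\rho(x)=\max\Big\{20,\ \max_{(z,r)\text{ heavy}}\big(r-\tfrac1{10}\delta(x,z)\big)\Big\}.$$
Allow $f_i$ to serve $x$ if $\delta(y_i,x)\le3\rho(x)$, and compute a perfect matching of allowed pairs.

We call the resulting division GRID-ROUND. We first bound the traffic. We then show that the matching exists, and that the traffic controls its costs.

### 2.1 The traffic is small

We prove that, for every $k$,
$$\mathrm{top}_k(\gamma)\lesssim\mathrm{top}_k(\mu)+kH_k. \tag{2}$$

Put $\kappa(v,z)=(1+\delta(v,z))^{1-d}$. A segment from the center of $v$ meets $z$ only if its other end lies in a cone of solid angle $O(\kappa(v,z))$. Thus the route of $(i,x)$ meets a cell $z$ of $Q_{ix}$ with probability $O(\kappa(y_i,z)+\kappa(x,z))$. It meets any other cell with probability 0.

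Fix a set $X$ of $k$ cells and a number $a\ge0$. Up to a constant factor, $\gamma(X)$ is at most the sum of the terms $\alpha_{ix}\kappa(v,z)$, where $(i,x)$ is a pair, $v\in\{y_i,x\}$, and $z\in X$ is a cell of $Q_{ix}$. Call a term *short* if $\delta(v,z)<a$, and *long* otherwise.

The pairs that have an end at a given cell $v$ have total weight at most 3. Also, for fixed $z$, the sum of $\kappa(v,z)$ over $\delta(v,z)<a$ is $O(1+a)$. So the short terms add up to $O(k(1+a))$.

For the long terms, define
$$\theta_i=\max_{s\ge1}\frac{|X\cap B(y_i,s)|}{s^d},\qquad \eta=\min\{1,\ k^{1-1/d}a^{1-d}\},$$
with $\eta=1$ if $a=0$. Consider a pair with $\delta(y_i,x)=s$, and let $n$ be the number of cells of $X$ in $Q_{ix}$. All cells of $Q_{ix}$ belong to $B(y_i,s)$, so $n\le\min\{k,\theta_is^d\}$.

The sum of $\kappa(v,z)$ over any $n$ cells $z$ is $O(n^{1/d})$. If only cells with $\delta(v,z)\ge a>0$ are included, it is also at most $na^{1-d}\le n^{1/d}k^{1-1/d}a^{1-d}$. Hence the long terms of this pair add up to $O(\alpha_{ix}\,\eta\,s\,\theta_i^{1/d})$. By (1), all long terms add up to $O(\eta\sum_i\mu_i\theta_i^{1/d})$.

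Clearly $\theta_i\le3^d$. For $\tau>0$ and each $i$ with $\theta_i\ge\tau$, take a ball $B(y_i,s)$ containing at least $\tau s^d$ cells of $X$, and apply greedy selection. The selected balls, with their radii doubled, cover all these $y_i$ and have $O(k/\tau)$ cells in total. Each cell is home to at most two facilities, so $O(k/\tau)$ indices satisfy $\theta_i\ge\tau$. Thus the $j$-th largest $\theta_i$ is $O(\min\{1,k/j\})$, and the rearrangement inequality gives
$$\sum_i\mu_i\theta_i^{1/d}\lesssim\mathrm{top}_k(\mu)+k^{1/d}S_k .$$
Since $k\le\mathrm{top}_k(\mu)$, we obtain
$$\gamma(X)\lesssim\mathrm{top}_k(\mu)+ka+\eta\,k^{1/d}S_k .$$
For $a=0$ the last two terms add up to $k^{1/d}S_k$. For $a=S_k^{1/d}$ they add up to at most $2kS_k^{1/d}$. This proves (2).

### 2.2 GRID-ROUND exists and has small costs

For $u:V\to\mathbb R$, let $g_u(z)$ be the maximum of $|u(z)-u(z')|$ over $z'\in B(z,1)$. The cells met by the route of $(i,x)$ include a simple path of touching cells from $y_i$ to $x$. So $|u(y_i)-u(x)|$ is at most the sum of $g_u$ over these cells. Taking expectations and summing with the weights $\alpha_{ix}$, we get
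$$\Big|\sum_iu(y_i)-\sum_xu(x)\Big|\le\sum_z\gamma(z)\,g_u(z). \tag{3}$$

The function $\rho$ satisfies $|\rho(x)-\rho(y)|\le\delta(x,y)/10$. The pair $(x,\lceil3\rho(x)\rceil)$ is not heavy, since otherwise $\rho(x)\ge3\rho(x)$. Hence
$$\gamma(B(x,3\rho(x)))\lesssim\beta\,\rho(x)\,|B(x,\rho(x))|. \tag{4}$$

We now verify Hall's condition for a nonempty set $X$ of cells. Let $h(z)$ be the distance from $z$ to $X$, and let $u(z)$ be $2-h(z)/\rho(z)$, truncated to $[0,1]$. Then $u=1$ on $X$ and on $Y=\{z:0<h(z)\le\rho(z)\}$.

If $u(z)>0$, then $h(z)<2\rho(z)$. A cell $x\in X$ nearest to $z$ then has $\rho(x)\ge0.8\rho(z)$, so $\delta(z,x)\le3\rho(x)$. Thus every facility with $u(y_i)>0$ is allowed to serve a cell of $X$. By (3), the number of these facilities is at least
$$\sum_iu(y_i)\ge|X|+|Y|-\sum_z\gamma(z)g_u(z).$$
It remains to show that the last sum is at most $|Y|$.

Let $g_u(z)>0$, and put $r=\rho(z)\ge20$. Some cell of $B(z,1)$ has $h/\rho>1$, and some cell of $B(z,1)$ has $h/\rho<2$. Between touching cells, $h$ changes by at most 1 and $\rho$ by at most $0.1$. It follows that $0.9r<h(z)<2.1r$, and that
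$$g_u(z)\le\frac{r+0.1\,h(z)}{r(r-0.1)}\le\frac2r .$$
On a shortest path from $z$ to $X$, take the cell $w$ with $h(w)=\lceil r/4\rceil$, and put $B_z=B(w,r/8)$. Every $v\in B_z$ satisfies $0<h(v)\le r/2$ and $\delta(v,z)<2r$, and therefore $0.8r\le\rho(v)\le1.2r$. Consequently
$$v\in Y,\qquad z\in B(v,3\rho(v)),\qquad |B_z|\gtrsim|B(v,\rho(v))|.$$
Distribute the amount $\gamma(z)g_u(z)$ evenly over $B_z$, for each such $z$. By (4), a cell $v\in Y$ receives in total
$$O\left(\frac{\gamma(B(v,3\rho(v)))}{\rho(v)\,|B(v,\rho(v))|}\right)=O(\beta).$$
The constant here does not depend on $\beta$, so we can fix $\beta$ to make this at most 1. Hall's condition follows, and GRID-ROUND exists.

Next we show that
$$\mathrm{top}_k(\rho)\lesssim k+\mathrm{top}_k(\gamma). \tag{5}$$
Put $t=\mathrm{top}_k(\gamma)/k$ and $T=\max\{20,2t/\beta\}$. At most $k$ values of $\gamma$ exceed $t$, so $\sum_z(\gamma(z)-t)_+\le\mathrm{top}_k(\gamma)$.

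Apply greedy selection to the balls of the heavy pairs $(z,r)$ with $r>T$. If $\rho(x)>T$, then one of these pairs has $\rho(x)\le r$ and $\delta(x,z)<10r$. Hence some selected ball $B(z',r')$ has $\rho(x)\le r'$ and $x\in B(z',12r')$. On a selected ball, the average of $(\gamma-t)_+$ is at least $\beta r'-t\ge\beta r'/2$. The selected balls are disjoint, so
$$\sum_{x:\rho(x)>T}\rho(x)\lesssim\sum_{\text{selected}}r'|B(z',r')|\le\frac2\beta\,\mathrm{top}_k(\gamma).$$
Adding $kT$ gives (5).

If GRID-ROUND gives the cell $x$ to $f_i$, then the cost of $f_i$ is at most $2\mu_i+\sqrt d\,(3\rho(x)+1)$. Combining this with (2) and (5), we obtain the following.

**Theorem 1** *Let $R=[0,l]^d$ and $m=l^d$, and let $\mu$ be a profile. If some division gives each $f_i$ cost at most $\mu_i$, then there is a grid division whose cost vector $\nu$ satisfies*
$$\mathrm{top}_k(\nu)\lesssim\mathrm{top}_k(\mu)+kH_k\qquad\text{for all }1\le k\le m.$$

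## 3 The Price of Convexity

The lower bounds use a single property of convex regions. Let $R_i$ be convex, with cost $\nu_i$. Let $q$ be a point of its closure farthest from $f_i$, and put $\Delta_i=|q-f_i|$. Shrinking $R_i$ by a factor of 4 toward $q$ gives a subset of the closure that has volume $4^{-d}$ and lies within $\Delta_i/2$ of $q$. Hence $\nu_i\ge4^{-d}\Delta_i/2$, and so
$$1+\Delta_i\lesssim\nu_i. \tag{6}$$

Our instances are built as follows. A *row* is a sequence of $s$ consecutive cells in the direction of the first axis. To *pad* it with $e$ extra facilities, cut it across into $s+e$ equal slices and put a facility at the center of each slice. We pad some disjoint rows. We also choose a *hole*, which is a set of other cells, as many as there are extra facilities. Each remaining cell gets one facility at its center. This makes $m$ facilities in all.

In the *shared division* of such an instance, a facility of a padded row serves its slice together with a part of the hole of volume $e/(s+e)$. If the hole lies within distance $O(s)$ of the row, its cost is $O(1+e)$. Every other facility serves its own cell, at cost $O(1)$. We write $K_t=[0,t]^d$.

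### 3.1 No convex division does better

Fix a profile $\mu$. In this subsection $r$ and $s$ range over the powers of two $1,2,4,\dots$. Put
$$e_s=\lfloor\mu_{(2s)^d}\rfloor\quad(s\le l/2),\qquad D(r)=\sum_{r\le s\le l/2}s^{d-1}e_s .$$
Let $r_0$ be the least $r$ with $D(r)\le r^d$. Then $r_0\le l$, because $D(r)=0$ for $r>l/2$.

For each $s$ with $r_0\le s\le l/2$, the block $[s,2s]\times[0,s]^{d-1}$ consists of $s^{d-1}$ rows of length $s$. Pad each of them with $e_s$ extra facilities. Let the hole consist of any $D(r_0)$ cells of $K_{r_0}$.

In the shared division, the facilities of block $s$ have cost $O(\mu_{(2s)^d})$. Since $s^{d-1}e_s\le D(r_0)\le s^d$, block $s$ has at most $2s^d$ facilities. So the blocks up to $s$ have at most $(2s)^d$ facilities together. Number the facilities block by block, in increasing order of $s$, with the remaining facilities last. Then $f_i$ has cost $O(\mu_i)$ for every $i$.

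Now consider any convex division, with cost vector $\nu$. Let $r_0\le r\le l/2$, and let $t$ be an integer with $r<t\le2r$. The cube $K_t$ contains the hole, and it contains no facility of a block $s\ge2r$. Within $K_t$, a row of a block $s\le r$ has at most $e_s$ more facilities than cells. So $K_t$ contains at most
$$t^d-D(r_0)+\big(D(r_0)-D(2r)\big)=t^d-D(2r)$$
facilities. Thus a part of $K_t$ of volume at least $D(2r)$ is served from outside $K_t$.

A point of $R_i$ belongs to this part for at most $1+\Delta_i$ values of $t$. Summing over $t$ and using (6),
$$rD(2r)\le\sum_i\mathrm{vol}(R_i\cap K_{2r})\,(1+\Delta_i)\lesssim\mathrm{top}_{(2r)^d}(\nu). \tag{7}$$
The last step holds because the volumes lie in $[0,1]$ and add up to $(2r)^d$.

Fix $k$, and put $L=\mu_k+\mathrm{top}_k(\nu)/k$. Let $r$ be the least power of two with $r\ge r_0$ and $r^d\ge k$. The average $\mathrm{top}_j(\nu)/j$ is nonincreasing in $j$, so (7) gives
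$$D(2r)\lesssim r^{d-1}L.$$
This also holds when $r>l/2$, since then $D(2r)=0$.

The terms of $S_k$ with $j<(4r)^d$ add up to $O(r^{d-1}\mu_k)$. For $2r\le s\le l/2$, the terms with $(2s)^d\le j<(4s)^d$ add up to $O(s^{d-1}e_s)$. There are no other terms. Hence
$$S_k\lesssim r^{d-1}\mu_k+D(2r)\lesssim r^{d-1}L .$$

If $r>r_0$ or $r=1$, then $r\le2k^{1/d}$, and so $S_k/k^{1-1/d}\lesssim L$. Otherwise $r=r_0\ge2$. The minimality of $r_0$ then gives
$$(r/2)^d<D(r/2)\le2r^{d-1}\mu_{r^d}+D(2r)\lesssim r^{d-1}L .$$
Thus $r\lesssim L$, and so $S_k^{1/d}\lesssim L$. In both cases $H_k\lesssim L$.

**Theorem 2** *Let $R=[0,l]^d$ and $m=l^d$. For every profile $\mu$ there are $m$ facilities in $R$ such that some division gives each $f_i$ cost $O(\mu_i)$, while the cost vector $\nu$ of every convex division satisfies*
$$\mathrm{top}_k(\nu)+\mathrm{top}_k(\mu)\gtrsim kH_k\qquad\text{for all }1\le k\le m.$$

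### 3.2 The price of a norm

To pass from $kH_k$ to the vector $H(\mu)$, we need the inequalities
$$kH_k\le\mathrm{top}_k(H(\mu))\le d\,\big(kH_k+\mathrm{top}_k(\mu)\big). \tag{8}$$
The first holds because $H(\mu)$ is nonincreasing. For the second, note that $S\mapsto\min\{S^{1/d},Sj^{1/d-1}\}$ is concave and vanishes at 0, so it is subadditive. Hence, for $j\le k$,
$$H_j\le\min\{S_k^{1/d},\,S_kj^{1/d-1}\}+j^{1/d-1}\sum_{j\le i<k}\mu_i\,i^{-1/d}.$$
Summing over $j\le k$ and using $\sum_{j\le n}j^{1/d-1}\le d\,n^{1/d}$ gives (8).

**Theorem 3** *Let $R=[0,l]^d$ and $m=l^d$. The price of convexity of any symmetric norm on $\mathbb R^m$ is*
$$\asymp\ 1+\sup_{\text{profiles }\mu}\frac{\|H(\mu)\|}{\|\mu\|}.$$
*The constants depend only on $d$, and the upper bound is attained by grid divisions.*

**Proof.** Given any division, sort its costs and raise those below 1 to 1. This yields a profile $\mu$ and changes the norm by at most a constant factor. By Theorem 1, (8) and Ky Fan's theorem, some grid division has $\|\nu\|\lesssim\|\mu\|+\|H(\mu)\|$.

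Conversely, fix a profile $\mu$ and take the instance of Theorem 2. Its unrestricted optimum is $O(\|\mu\|)$. By (8) and Ky Fan's theorem, every convex division has $\|H(\mu)\|\lesssim\|\nu\|+\|\mu\|$. Since the price is at least 1, the claim follows. □

For example, the price of $\mathrm{top}_k$ is
$$\asymp\min\{m^{(d-1)/d^2},\ (m/k)^{1-1/d}\}.$$
The upper bound follows from (8), $S_k\lesssim\mu_km^{1-1/d}$ and $\mu_k\ge1$. The lower bound is trivial for $k>m/2$. For $k\le m/2$, take $\mu=(1,\dots,1)$, for which $S_k\asymp m^{1-1/d}$.

**Theorem 4** *Let $R=[0,l]^d$ and $m=l^d$. For $1\le p\le\infty$, the price of convexity of the $\ell_p$ norm is $\asymp\sum_{r=1}^lr^{-1/d-1/p}$, with constants depending only on $d$. In particular, for $d=2$ and fixed $p$, it is $\Theta(1)$ if $p<2$, $\Theta(\log m)$ if $p=2$, and $\Theta(m^{1/4-1/(2p)})$ if $p>2$.*

**Proof.** Put $\varepsilon=1-1/d-1/p$ and $\Lambda=\min\{1/|\varepsilon|,\log_2m\}\ge1$, where $1/0=\infty$. The sum in the statement is $\asymp\Lambda$ for $\varepsilon\le0$, and $\asymp\Lambda m^{\varepsilon/d}$ for $\varepsilon>0$. We estimate the supremum in Theorem 3.

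*Upper bound for $\varepsilon\le0$.* Put $\mu_j=0$ for $j>m$. Grouping the terms of $S_k$ dyadically gives
$$H_k\lesssim\sum_{0\le n\le\log_2m}2^{n(1-1/d)}\mu_{2^nk}.$$
Since $\mu$ is nonincreasing, the sequence $(\mu_{2^nk})_{k\ge1}$ has $\ell_p$ norm at most $2^{-n/p}\|\mu\|_p$. Hence $\|H(\mu)\|_p\lesssim\sum_n2^{n\varepsilon}\|\mu\|_p\lesssim\Lambda\|\mu\|_p$.

*Upper bound for $\varepsilon>0$.* Let $q$ be the exponent conjugate to $p$, and put $N=S_1\ge1$. By Hölder's inequality,
$$N\le\|\mu\|_p\Big(\sum_{j\le m}j^{q\varepsilon-1}\Big)^{1/q}\lesssim\Lambda^{1/q}m^\varepsilon\|\mu\|_p .$$
Use $H_k\le N^{1/d}$ for $k\le N$, and $H_k\le Nk^{-\varepsilon-1/p}$ for $k>N$. This gives $\|H(\mu)\|_p\lesssim\Lambda^{1/p}N^{1-\varepsilon}$. As $\|\mu\|_p\ge m^{1/p}$,
$$\frac{\|H(\mu)\|_p}{\|\mu\|_p}\lesssim\Lambda\,m^{\varepsilon(1-\varepsilon)}\|\mu\|_p^{-\varepsilon}\le\Lambda\,m^{\varepsilon/d}.$$

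*Lower bound.* We may assume that $m$ exceeds a constant depending on $d$. Put $A=\min\{m^{1/(4d)},2^{1/|\varepsilon|}\}$. Then $A\ge2$, $\log A\asymp\Lambda$ and $A^{|\varepsilon|}\le2$. Take
$$\mu_j=\min\{A,\ m/j\}^{1/p},$$
so that $\|\mu\|_p\lesssim(m\Lambda)^{1/p}$. Now put $N=\Lambda m^{1-1/d}$, which is at most $m/A^2$ for large $m$. For $k\le m/A$,
$$S_k\ge m^{1/p}\sum_{m/A\le j\le m}j^{\varepsilon-1}\gtrsim N .$$
Hence $H_k\gtrsim Nk^{-\varepsilon-1/p}$ for $N\le k\le m/A$. For any $b\in[N,m/A^2]$, the entries with $b\le k\le bA$ give $\|H(\mu)\|_p\gtrsim Nb^{-\varepsilon}\Lambda^{1/p}$. Therefore
$$\frac{\|H(\mu)\|_p}{\|\mu\|_p}\gtrsim\Lambda\,(m/b)^\varepsilon .$$
If $\varepsilon\le0$, take $b=m/A^2$ and use $A^{|\varepsilon|}\le2$. If $\varepsilon>0$, take $b=N$ and use $\Lambda^\varepsilon\le\varepsilon^{-\varepsilon}\le2$. □

The bound of Theorem 4 can be attained without knowing an optimal division. The cost of giving the cell with center $c$ to $f_i$ is $\asymp1+|f_i-c|$. So it suffices to compute a minimum-weight perfect matching with weights $(1+|f_i-c|)^p$, or a bottleneck matching if $p=\infty$. This takes $O(m^3)$ arithmetic operations once the weights are known [10].

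### 3.3 A guarantee for each facility

The proof in [6] replaces any convex division by a grid division in which no individual cost grows by more than a constant factor. We now find the corresponding factor for an arbitrary division.

Let the given costs be $\mu_i$. As before, we may raise them to 1. Take the homes $y_i$ of Step 1, and put $L=Cm^{1/(d+1)}$ for a large constant $C\ge8$. Allow $f_i$ to serve the cells of $B(y_i,2L\mu_i)$. To verify Hall's condition for a nonempty set $I$ of indices, let
$$U=\bigcup_{i\in I}B(y_i,L\mu_i),\qquad U'=\bigcup_{i\in I}B(y_i,2L\mu_i).$$
By (1) and Markov's inequality, each $R_i$ with $i\in I$ has volume at most $4/L$ outside $U$. Thus $|U|\ge|I|-4m/L$.

If $U'=V$, there is nothing to prove. Otherwise some cell is at distance more than $L$ from $U$. Then $L<l$, and some cell $w$ is at distance exactly $\lfloor L/2\rfloor$ from $U$. The ball $B(w,L/4)$ lies in $U'\setminus U$ and has $\gtrsim L^d$ cells. This is at least $4m/L$ if $C$ is large enough, so $|U'|\ge|I|$. The resulting perfect matching gives each $f_i$ cost $O(L\mu_i)$.

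For the lower bound, let $l$ be large and put $a=\lfloor m^{1/(d+1)}\rfloor\le l/2$. Let the hole be $K_a$. There are $\gtrsim l^{d-1}$ rows of length $l$ in which the second coordinate is at least $l/2$. Pad them with $a^d$ extra facilities in total, as evenly as possible. Each row receives $O(1+a^d/l^{d-1})=O(l/a)$ of them. In the shared division, the facilities of these rows have cost $O(l/a)$, and all others have cost $O(1)$.

In a convex division, the closure of some region contains the origin. If its facility belongs to one of these rows, it is at distance at least $l/2$ from the origin. Otherwise it is at distance at least $a$. In both cases, by (6), its cost has grown by a factor $\gtrsim a$.

**Theorem 5** *Let $R=[0,l]^d$ and $m=l^d$. Every division can be replaced by a grid division in which the cost of each facility grows by a factor $O(m^{1/(d+1)})$. For some facilities and some division, every convex division increases the cost of some facility by a factor $\Omega(m^{1/(d+1)})$.*

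## 4 Concluding Remarks

**Remark 1** The unrestricted optimum is described in [2] for the sum, and by Carlsson and Devulapalli [5] for the maximum. For the $\ell_p$ norm it is a weak transport cost of Marton's type [8], in which distances are averaged before they are raised to the power $p$. Estimates of the form $W_\infty^{d+p}\lesssim W_p^p$ between Wasserstein distances were proved by Bouchitté, Jimenez and Rajesh [4]. The upper bound in Theorem 5 is a volume argument of the same kind. For the maximum cost in the plane it yields only $m^{1/3}$, whereas the true price is $m^{1/4}$.

**Remark 2** Several ingredients of Section 2 are borrowed. Step 1 is the filtering of Lin and Vitter [12]. Routing through a random intermediate point goes back to Valiant and Brebner [14], and the split into short and long terms follows Hedberg [9]. Laczkovich [11] and Sodin and Tsirelson [13] showed that a bounded flow yields a matching of bounded length. Section 2.2 is a version of their result in which the length varies from cell to cell.

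**Remark 3** The shared divisions have disconnected regions, but this is not essential. For $d\ge2$, every volume-preserving automorphism of the cube is a limit in measure of volume-preserving homeomorphisms [1]. Apply this to an automorphism that maps the cells to the regions, up to null sets. It follows that the costs of any division are approximated arbitrarily well by those of a division into topological balls. So our results remain true if the competing regions must be connected. We do not know what happens if each competing region must be star-shaped with respect to its facility.

## References

[1] S. Alpern and V. S. Prasad. *Typical Dynamics of Volume Preserving Homeomorphisms*. Cambridge University Press, 2000.

[2] B. Aronov, P. Carmi and M. J. Katz. Minimum-cost load-balancing partitions. *Algorithmica*, 54(3) (2009), 318–336.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

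[4] G. Bouchitté, C. Jimenez and M. Rajesh. A new $L^\infty$ estimate in optimal mass transport. *Proc. Amer. Math. Soc.*, 135 (2007), 3525–3535.

[5] J. G. Carlsson and R. Devulapalli. Dividing a territory among several facilities. *INFORMS Journal on Computing*, 25(4) (2013), 730–742.

[6] P. Carmi and M. J. Katz. Minimum-cost load-balancing partitions. *Proc. 17th Canadian Conference on Computational Geometry*, 2005, 65–67.

[7] A. Dumitrescu, M. Jiang and Cs. D. Tóth. New bounds on the average distance from the Fermat-Weber center of a planar convex body. *Discrete Optimization*, 8(3) (2011), 417–427.

[8] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 273 (2017), 3327–3405.

[9] L. I. Hedberg. On certain convolution inequalities. *Proc. Amer. Math. Soc.*, 36 (1972), 505–510.

[10] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2 (1955), 83–97.

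[11] M. Laczkovich. Uniformly spread discrete sets in $\mathbb R^d$. *J. London Math. Soc.*, 46 (1992), 39–57.

[12] J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. *Proc. 24th ACM Symposium on Theory of Computing*, 1992, 771–782.

[13] M. Sodin and B. Tsirelson. Uniformly spread measures and vector fields. arXiv:0801.2505, 2008.

[14] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. *Proc. 13th ACM Symposium on Theory of Computing*, 1981, 263–277.
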